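# The Minimax Rate of Federated Quantile Regression When No Agent Observes All Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated quantile regression with heterogeneous features, each of $M$ agents holds $n$ observations of a response and of at most $k$ out of $d$ Gaussian features. Least squares keeps its root-$n$ rate in this setting, and the same has been claimed for quantile regression. We show that the claim fails when the noise may depend on the features, and we determine the correct rate. Let $N=Mn$ and $J=\min\{k,\log(eM)/\log(ed/k)\}$, and let the conditional distribution function of the noise have $s$ bounded derivatives. Suppose that $k/d$ is bounded away from one and $d\le N^{1-\gamma}$ for a fixed $\gamma>0$. Under the best allocation of features, the minimax error is then of order
$$J^{-s/2}\Big(J+\frac kd\log N\Big)^{-1/2},$$
with constants independent of $M,n,d,k$. One round of communication attains this rate. The lower bound holds for every allocation, with pooled data, and for noise uniformly close to a known homoscedastic law. For any fixed allocation that covers the features without a complete agent, the rate is $(\log n)^{-1/2}$, and two numbers per feature suffice to attain it.

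## 1 Introduction

Agents in a federated system often record different variables. For the conditional mean this is a mild obstacle. Least squares depends only on second moments, and these can be assembled from different agents (Cheng et al., 2023). Quantile regression (QR) is different, because the sign of a residual depends on all features at once.

The manuscript *One-Shot Weighted Ensemble Estimation for Federated Quantile Regression* (Anonymous, n.d.) asks for optimal guarantees for QR in this setting. Its model has Gaussian features and noise with conditional $\tau$-quantile zero. Its estimator combines local QR fits linearly and is stated to be root-$n$ consistent. The local fits have the claimed targets when the noise is independent of the features. However, noise that changes with the features is a main reason to use QR, and the estimator can then be inconsistent (Section 5). This leaves open whether the coefficients can be recovered at all, and how the error depends on the size of the federation.

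### 1.1 Main Contribution

We answer both questions.

1. We determine the minimax rate simultaneously in the number of agents, the local sample size, the dimension and the number of features per agent (Theorem 4.4). The upper and lower bounds match up to constants, at every integer smoothness.
2. For every fixed covering allocation without a complete agent, we show that the coefficients are identified and that the optimal rate is $(\log n)^{-1/2}$ (Theorem 4.5). This holds even if each agent misses just one feature.
3. We show that valid confidence sets cannot shrink faster than these rates, even at a model with independent errors (Corollary 4.6).

The rate has two factors. Up to constants, $J$ is the highest order of interaction among features that $M$ agents can jointly cover, and $J^{-s/2}$ is the resolution at which they can locate a conditional quantile. The quantity $(J+(k/d)\log N)^{1/2}$ is how far into the tails of the design they can do so. The error in a slope is the resolution divided by this distance.

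### 1.2 Related Work

**Quantile regression with distributed or incomplete data.** When all agents share the same features, distributed QR can attain the centralized rate (Tan et al., 2022). Methods for missing covariates draw on complete cases, or on a model for all quantile levels (Wei & Yang, 2014; Chen et al., 2015; Han et al., 2019). We have neither. Angrist et al. (2006) describe the bias from omitting variables in a single QR fit. Our lower bound concerns every way of combining such incomplete samples.

**Heterogeneous structured data.** Cheng et al. (2023) study this observation model for least squares, and Risebrow & Berrett (2026) obtain minimax rates for linear regression with blockwise missingness. Ray Choudhury et al. (2026) obtain parametric rates for logistic regression with independently missing coordinates. Their lower bound conceals a perturbation in a high-order Boolean interaction. Bullins et al. (2016) show that worst-case designs limit the precision of absolute-loss prediction from few attributes. Here the model is well specified and the design is a known Gaussian. We know of no earlier minimax rate for this problem.

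**Techniques.** Estimation from extreme covariate values is known as identification at infinity (Chamberlain, 1986; Khan & Tamer, 2010). We take band-limited smoothing followed by Taylor expansion from Kane et al. (2010). Hazan & Koren (2012) used series approximations of a nonsmooth loss with limited attributes. Our lower bound uses oscillating perturbations as in deconvolution (Fan, 1991), a variant of the Efron–Stein (1981) decomposition, and hypercontractivity. The main new steps are Lemmas A.2 and A.4. They match all agents' distributions while keeping the conditional quantile exactly linear, without logarithmic losses.

## 2 Preliminaries

**Quantile regression.** Fix $\tau\in(0,1)$. The model is
$$y=x^\top\beta+\xi,\qquad x\sim\mathcal N(0,\Sigma),\qquad F(0\mid x)=\tau,$$
where $F(\cdot\mid x)$ is the conditional distribution function of $\xi$. It is unknown and may vary with $x$.

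**Heterogeneous structured data.** An *allocation* is a list of sets $S_1,\dots,S_M\subseteq[d]$, each of size at most $k$. Agent $m$ observes $n$ independent copies of $(x_{S_m},y)$, independently of the other agents.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $N=Mn$ | total sample size |
| $p=k/d$ | largest observed fraction of the features |
| $J=\min\{k,\log(eM)/\log(e/p)\}$ | interaction order |
| $T=(J+p\log N)^{1/2}$ | reach into the tails |
| $\varepsilon_\star=J^{-s/2}/T$ | minimax rate |

**Directions.** Call $u\in\mathbb R^d$ a *direction* if $u^\top\Sigma u=1$. Then $Z=u^\top x$ is standard normal and
$$x=Z\,\Sigma u+x^\perp, \tag{1}$$
where $x^\perp$ is a centered Gaussian vector, independent of $Z$, with covariance at most $\Sigma$.

## 3 Methodology

Our procedure has three steps. The constants $\kappa$ and $\gamma$ below come from Assumptions 4.1 and 4.2.

**Step 1: Local summaries.** Each agent computes statistics that emphasize observations with extreme features.

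**Step 2: Aggregation.** The server finds the coefficient vector whose largest discrepancy from these statistics is smallest.

**Step 3: Distribution.** The server returns this vector to the agents.

### 3.1 Tail Estimation

Partition $[d]$ into $G$ groups, each observed in full by some agents. For a group $D$, take a $1/2$-net of the unit vectors supported on $D$, with at most $5^{|D|}$ elements, and rescale its elements to directions. Let $\mathcal U$ collect these directions over all groups. For any $\Delta\in\mathbb R^d$, some group carries at least a fraction $1/G$ of $\|\Sigma\Delta\|_2^2$. Hence
$$\max_{u\in\mathcal U}u^\top\Sigma\Delta\ge\frac{\|\Delta\|_2}{2\kappa^{3/2}\sqrt G}. \tag{2}$$

Fix $\lambda>0$. For $u\in\mathcal U$, use the observations of the corresponding group that satisfy $\lambda\le u^\top x\le\lambda+1$. Clip their responses to $[-\lambda\sqrt\kappa,\lambda\sqrt\kappa]$, round them to integers, and let $\hat q(u)$ be the lower sample $\tau$-quantile, or zero if there are no such observations. The server can obtain $\hat q(u)$ from local histograms. Set
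$$\hat\beta^{\rm tail}\in\arg\min_{\|b\|_2\le1}\ \max_{u\in\mathcal U}\big|\hat q(u)-\lambda u^\top\Sigma b\big|. \tag{3}$$
Unobserved features shift each quantile by a bounded amount, whereas the signal grows with $\lambda$.

### 3.2 Polynomial Correction

When $J$ is large, the agents can also remove most of this shift. Let $j$ be the largest odd integer not exceeding $c_1J$, where $c_1\le1/12$ is a small constant.

**Allocation.** Split $[d]$ into $Q$ *cells* of size $\lfloor k/(2j)\rfloor$, the last possibly smaller. Then $2j\le Q\le5j/p$. A *pattern* is a union of $2j$ cells. The number of patterns is
$$M_0=\binom Q{2j}\le(e/p)^{4j}\le(eM)^{4c_1}\le M,$$
using $M\ge2$. Give each pattern to at least $\lfloor M/M_0\rfloor$ agents. Also merge the cells into $G\le6/p$ groups of at most $j$ cells, and form $\mathcal U$ from these groups.

**Weights.** Let $\mathcal B$ be a $1/N$-net of the unit ball with at most $(3N)^d$ points.

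- If $p\log N\ge J$, use *tail weights*. Let $u$ range over $\mathcal U$, and set $h(z)=1\{\lambda\le z\le\lambda+1\}/\mathbb P(\lambda\le Z\le\lambda+1)$ and $\mu_u=\lambda\Sigma u$. Let $I_u$ be the set of cells in the group supporting $u$.
- Otherwise, use *polynomial weights*. Let $u$ range over the directions of nonzero differences of points in $\mathcal B$. Set $h(z)=z^j/\mathbb E|Z|^j$, $\mu_u=0$ and $I_u=\emptyset$.

In both cases $\mathbb E|h(Z)|=1$.

**Scores.** Fix a real Schwartz function $K$ whose Fourier transform is supported on $[-1,1]$ and equals one near zero. Let $H(t)=\int_{-\infty}^{\omega t}K$, where $\omega=c_2\sqrt j$ and $c_2$ is a small constant. For $b\in\mathcal B$, define
$$\psi_{b,u}(x,y)=h(u^\top x)\Big\{\sum_{\ell=0}^{j-1}H^{(\ell)}(b^\top\mu_u-y)\frac{(b^\top(x-\mu_u))^\ell}{\ell!}-\tau\Big\}. \tag{4}$$

For a set $I$ of cells outside $I_u$, let $x^I$ equal $x$ on the cells in $I\cup I_u$ and $\mu_u$ elsewhere. As a function of the membership indicators of $I$, the quantity $\psi_{b,u}(x^I,y)$ is a polynomial of degree at most $2j-|I_u|$. Möbius inversion therefore gives
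$$\psi_{b,u}(x,y)=\sum_{|I'|\le2j-|I_u|}\ \sum_{I\subseteq I'}(-1)^{|I'\setminus I|}\psi_{b,u}(x^I,y), \tag{5}$$
where $I'$ ranges over sets of cells outside $I_u$. Every term can be evaluated from a single pattern.

**Algorithm 1: One-shot estimation at the minimax rate**

1. Set $\lambda^2=(\gamma/16)\log N$.
2. If $J\le J_0$, a large constant, partition $[d]$ into $\lceil d/k\rceil$ groups of size at most $k$. Divide the agents evenly among the groups and return (3).
3. Otherwise, use the pattern allocation. Assign each triple $(b,u,I)$ in (5) to a pattern containing $I\cup I_u$. Its agents report their averages of $\psi_{b,u}(x^I,y)$, with each summand clipped to $[-N^{\gamma/4},N^{\gamma/4}]$.
4. The server averages the reports for each triple and inserts them into (5), obtaining $\hat\Psi(b,u)$.
5. Return $\hat\beta\in\arg\min_{b\in\mathcal B}\max_u|\hat\Psi(b,u)|$.

**Remark 3.1.** With singleton groups, (3) is a convex program that needs two numbers per feature. The general algorithm uses exponentially large nets. It establishes what is statistically possible in one round, and we do not claim that its messages are short or its computation is fast.

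## 4 Theoretical Properties

**Assumption 4.1 (Features).** The matrix $\Sigma$ is known and has eigenvalues in $[1/\kappa,\kappa]$.

**Assumption 4.2 (Coverage and size).** For fixed $\rho,\gamma\in(0,1)$, we have $Mk\ge d$, $k\le\rho d$ and $d\le N^{1-\gamma}$.

**Assumption 4.3 (Signal and noise).** We have $\|\beta\|_2\le1$. For an integer $s\ge1$ and every $x$, the function $F(\cdot\mid x)$ has continuous derivatives of orders $1,\dots,s$ bounded by $\Lambda$. Its first derivative is at least $a>0$ on $[-a,a]$.

Let $\mathcal P(\Sigma)$ be the class of models satisfying Assumption 4.3. It imposes no moment condition on the noise. Assumption 4.2 implies $M\ge2$ and $J\ge1$.

Our lower bounds hold over a much smaller class. Fix a distribution function $F_0$ with $F_0(0)=\tau$ and a positive density satisfying
$$|f_0^{(\ell)}|\le\Lambda_0^\ell\sqrt{\ell!}\,f_0\qquad(\ell\ge1). \tag{6}$$
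Examples are Laplace, Student $t$ and Cauchy laws convolved with a normal law and shifted. Indeed, if $\log f_1$ is $L$-Lipschitz and $f_0(z)=\mathbb Ef_1(z-Z)$, then $f_0/f_1$ is bounded below, and $|f_0^{(\ell)}|\le f_1\,\mathbb E[e^{L|Z|}|\mathrm{He}_\ell(Z)|]$, where the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_\ell(Z)^2=\ell!$.

For $0<\eta\le1/2$, let $\mathcal P_\eta(\Sigma)$ consist of the models with $\|\beta\|_2\le1$, $F(\cdot\mid x)\in C^s$ and
$$|F^{(i)}(z\mid x)-F_0^{(i)}(z)|\le\eta f_0(z)\qquad\text{for all }x,\ z\text{ and }0\le i\le s.$$
In particular, every conditional density is within a factor $1\pm\eta$ of $f_0$. We take $a$ small enough and $\Lambda$ large enough that $\mathcal P_{1/2}(\Sigma)\subseteq\mathcal P(\Sigma)$. Unless stated otherwise, constants $c,C>0$ depend only on $\tau,s,a,\Lambda,\kappa,\rho,\gamma,f_0$.

**Theorem 4.4 (Minimax rate).** *Let Assumption 4.2 hold.*

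*(i) For every $\Sigma$ satisfying Assumption 4.1, Algorithm 1 satisfies*
$$\sup_{\mathcal P(\Sigma)}\mathbb E\|\hat\beta-\beta\|_2\le C\varepsilon_\star .$$

*(ii) For every allocation, every $\eta\in(0,1/2]$ and every estimator $\tilde\beta$ based on all agents' data,*
$$\sup_{\mathcal P_\eta(I_d)}\mathbb E\|\tilde\beta-\beta\|_2\ge c\,\eta\,\varepsilon_\star .$$

Thus no other allocation, and no amount of communication, improves the worst-case rate of Algorithm 1.

### 4.1 Arbitrary Fixed Allocations

Theorem 4.4(i) chooses the allocation. The next result covers an allocation that is given in advance.

**Theorem 4.5 (Fixed allocation).** *Fix $d$, $M$, a known positive definite $\Sigma$, and an allocation with $\bigcup_mS_m=[d]$ and $S_m\ne[d]$ for all $m$. For $n\ge2$,*
$$\frac c{\sqrt{\log n}}\le\inf_{\tilde\beta}\sup_{\mathcal P(\Sigma)}\mathbb E\|\tilde\beta-\beta\|_2\le\frac C{\sqrt{\log n}},$$
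*where the constants may also depend on $d$ and $M$. The upper bound is attained when agent $m$ sends at most $2|S_m|$ numbers.*

By contrast, a single complete agent gives the classical rate $n^{-1/2}$ (Koenker, 2005).

### 4.2 Consequences for Inference

**Corollary 4.6 (Confidence sets).** *Under Assumption 4.2, for every allocation there is a model with $\Sigma=I_d$ and $\xi\sim F_0$ independent of $x$ that has the following property. Any confidence set with coverage at least $0.9$ throughout $\mathcal P_\eta(I_d)$ has diameter at least $c\eta\varepsilon_\star$ with probability at least $1/2$ under this model. In the setting of Theorem 4.5, the same holds for $\mathcal P_\eta(\Sigma)$ with diameter $c\eta/\sqrt{\log n}$.*

## 5 Analytical Examples

**Three regimes.** Suppose that every observation may use its own feature set, so that $M=N$. Theorem 4.4 gives Table 2. In the middle regime, additional data improve the error by at most a constant factor.

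Table 2: The minimax rate when $M=N$

| Range | Rate |
|---|---|
| $\log N\le k\log(ed/k)$ | $\big(\log(ed/k)/\log N\big)^{(s+1)/2}$ |
| $k\log(ed/k)\le\log N\le d$ | $k^{-(s+1)/2}$ |
| $\log N\ge d$ | $k^{-(s+1)/2}\sqrt{d/\log N}$ |

If instead $k=d/2$ and $2\le M\le2^d$, the rate is $(\log M)^{-s/2}(\log N)^{-1/2}$. Spreading a fixed sample over more agents with different features then lowers the error.

**Inconsistency of the weighted ensemble.** Take $d=M=2$, $S_m=\{m\}$, $\Sigma=I_2$, $\tau=1/2$ and $\beta=(0,1)^\top$. Let $\xi=\operatorname{sign}(x_1)(X-\log2)$, where $X\sim\mathrm{Exp}(1)$ is independent of $x$. The noise has conditional median zero, and its conditional density is continuous at zero with value $1/2$. So the assumptions of Anonymous (n.d.) hold.

Their matrices $T_m$ are coordinate projections here. For any weights, their estimate of $\beta_1$ is therefore the QR slope of $y$ on $x_1$. With $\Phi$ the standard normal distribution function,
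$$\pi_0:=\mathbb P(y<0\mid x_1>0)=\Phi(\log2)-\tfrac{\sqrt e}2\,\Phi(\log2-1)\approx0.443 .$$
By symmetry, the population score at slope zero is $\mathbb E[x_1(\tfrac12-1\{y<0\})]=(\tfrac12-\pi_0)\mathbb E|x_1|\neq0$. By convexity of the check loss, the slope does not converge to $\beta_1=0$. Their Lemma 4.4 thus needs an additional assumption on the noise.

**Bounded features.** If $x$ is uniform on $[-1,1]^d$ and no agent is complete, then $\beta$ is not identified (Appendix A.6). The consistency in Theorem 4.5 depends on the unbounded support of the design.

## 6 Conclusion

When no agent observes all features, the conditional quantile restriction alone permits only logarithmic rates under a Gaussian design. We have determined these rates up to constants and attained them in one round. Our results do not cover unknown $\Sigma$, adaptively chosen feature sets, or the growing-dimensional regimes $k/d\to1$ and $N=d^{1+o(1)}$. It is also open whether the rate of Theorem 4.4 can be attained in polynomial time.

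## References

Angrist, J., Chernozhukov, V., and Fernández-Val, I. Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica*, 2006.

Anonymous. One-shot weighted ensemble estimation for federated quantile regression: Optimal statistical guarantees under heterogeneous structured data. Manuscript under review, n.d.

Bullins, B., Hazan, E., and Koren, T. The limits of learning with missing data. *NeurIPS*, 2016.

Chamberlain, G. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 1986.

Chen, X., Wan, A. T. K., and Zhou, Y. Efficient quantile regression analysis with missing observations. *JASA*, 2015.

Cheng, C., Cheng, G., and Duchi, J. Collaboratively learning linear models with structured missing data. *NeurIPS*, 2023.

Efron, B. and Stein, C. The jackknife estimate of variance. *Annals of Statistics*, 1981.

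Fan, J. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.

Han, P., Kong, L., Zhao, J., and Zhou, X. A general framework for quantile estimation with incomplete data. *JRSS B*, 2019.

Hazan, E. and Koren, T. Linear regression with limited observation. *ICML*, 2012.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Kane, D., Nelson, J., and Woodruff, D. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

Khan, S. and Tamer, E. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 2010.

Koenker, R. *Quantile Regression*. Cambridge University Press, 2005.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J., and Pananjady, A. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

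Risebrow, B. M. and Berrett, T. B. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.

Tan, K. M., Battey, H., and Zhou, W.-X. Communication-constrained distributed quantile regression with optimal statistical guarantees. *JMLR*, 2022.

Wei, Y. and Yang, Y. Quantile regression with covariates missing at random. *Statistica Sinica*, 2014.

## A Theoretical Proofs

Sections A.1 and A.2 prove the upper bound. Sections A.3 and A.4 give the two constructions needed for the lower bound, which is proved in Section A.5. Section A.6 treats fixed allocations.

### A.1 The Tail Estimator

**Lemma A.1.** *If each of the $G$ groups has size at most $k$ and is observed in at least $n_0$ samples, then*
$$\mathbb E\|\hat\beta^{\rm tail}-\beta\|_2\le C\sqrt G/\lambda+4G\,5^k\exp(-cn_0e^{-2\lambda^2}).$$

*Proof.* Fix $u\in\mathcal U$. Put $q=\lambda u^\top\Sigma\beta$ and $\mathcal E=\{\lambda\le u^\top x\le\lambda+1\}$. Then $|q|\le\lambda\sqrt\kappa$ and $\mathbb P(\mathcal E)\ge ce^{-\lambda^2}$.

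By (1), conditionally on $\mathcal E$, the variable $U=x^\top\beta-q$ is the sum of a term bounded by $\sqrt\kappa$ and a centered Gaussian of variance at most $\kappa$. For a large constant $t_0$, Assumption 4.3 therefore gives
$$\mathbb P(y\le q+t_0\mid\mathcal E)\ge(\tau+a^2)\,\mathbb P(U\le t_0-a\mid\mathcal E)\ge\tau+a^2/2,$$
$$\mathbb P(y\le q-t_0\mid\mathcal E)\le\tau-a^2+\mathbb P(U<a-t_0\mid\mathcal E)\le\tau-a^2/2 .$$

Apply Hoeffding's inequality to $1_{\mathcal E}(1\{y\le q\pm t_0\}-\tau)$. Except with probability $2\exp(-cn_0e^{-2\lambda^2})$, the sample quantile of $y$ on $\mathcal E$ is within $t_0$ of $q$. Clipping and rounding are monotone, so then $|\hat q(u)-q|\le t_0+1$.

If this holds for all $u$, then (3) gives $\lambda\max_u|u^\top\Sigma(\hat\beta^{\rm tail}-\beta)|\le2t_0+2$, and (2) applies. Otherwise the error is at most 2. A union bound completes the proof. ∎

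### A.2 Proof of Theorem 4.4(i)

Since $J\le\log(eN)$, we have $\varepsilon_\star\ge c(\log N)^{-(s+1)/2}$. So terms of order $1/N$ can be absorbed, and the claim is trivial for bounded $N$.

If $J\le J_0$, apply Lemma A.1 with $G\le2/p$ and $n_0\ge N/(2G)\ge kN^\gamma/4$. Its second term is at most $1/N$ for large $N$. The risk is then at most $C\min\{1,(p\log N)^{-1/2}\}\le C\varepsilon_\star$.

Now let $J>J_0$. We fix the constants in the order $c_2,c_1,J_0$. Let $b_0\in\mathcal B$ be within $1/N$ of $\beta$, and put
$$\Psi(b,u)=\mathbb E\big[h(u^\top x)\{F((b-b_0)^\top x\mid x)-\tau\}\big].$$
Note that $\Psi(b_0,u)=0$.

**Bias.** Let $U=b^\top(x-\mu_u)$. Under the probability measure $|h(Z)|\,d\mathbb P$, we have $Z-\lambda\in[0,1]$ for tail weights and $Z^2\sim\chi^2_{j+1}$ for polynomial weights. By (1), the $L^j$ norm of $U$ under this measure is at most $C_0\sqrt j$ for a constant $C_0$.

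Fourier inversion gives $|H^{(\ell)}|\le C\omega^\ell$ for all $\ell\ge0$. The sum in (4) is a Taylor polynomial for $H(b^\top x-y)$, with remainder at most $C|\omega U|^j/j!$. With $c_2=1/(2eC_0)$, the mean of this remainder against $|h|$ is at most $C2^{-j}$.

The kernel $K$ has integral one, and all its higher moments vanish. So, with $t=(b-\beta)^\top x$,
$$\mathbb E[H(b^\top x-y)\mid x]=\int K(z)F(t-z/\omega\mid x)\,dz=F(t\mid x)+O(\omega^{-s}).$$
Replacing $\beta$ by $b_0$ costs at most $\Lambda\,\mathbb E|h(Z)(b_0-\beta)^\top x|\le C\sqrt{\log N}/N$. Therefore
$$|\mathbb E\psi_{b,u}-\Psi(b,u)|\le Cj^{-s/2}. \tag{7}$$

**Sampling error.** At $x^I$, the expression in braces in (4) is at most $C\exp(\omega|b^\top(x^I-\mu_u)|)$ in absolute value. Its fourth moment is at most $C^j$. For tail weights this holds conditionally on $\lambda\le Z\le\lambda+1$, by (1). For polynomial weights it holds unconditionally, and also $\mathbb Eh(u^\top x^I)^4\le C^j$, because $\operatorname{Var}(u^\top x^I)\le\kappa^2$. In both cases
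$$\mathbb E\,\psi_{b,u}(x^I,y)^2\le C^je^{\lambda^2}=C^jN^{\gamma/16}.$$
Clipping thus changes each mean by at most $C^jN^{-3\gamma/16}$.

There are at most $\exp(Cd\log N)$ triples $(b,u,I)$, and each is estimated from at least $N/(2M_0)$ samples. By Hoeffding's inequality, with probability at least $1-1/N$, all clipped averages are within
$$CN^{\gamma/4}\sqrt{M_0d\log N/N}\le C(e/p)^{2j}N^{-3\gamma/16}$$
of their means.

The sum (5) has at most $4^j(eQ/(2j))^{2j}\le(e/p)^{6j}$ terms. Hence $|\hat\Psi-\mathbb E\psi|\le C(e/p)^{C_1j}N^{-3\gamma/16}$ for a constant $C_1$. We have $(e/p)^j\le(eM)^{c_1}\le N^{3c_1}$, so the choice $c_1\le\gamma/(48C_1)$ bounds this error by $CN^{-\gamma/8}$. Together with (7), this shows that with probability at least $1-1/N$,
$$\max_{b,u}|\hat\Psi(b,u)-\Psi(b,u)|\le Cj^{-s/2},\quad\text{and hence}\quad\max_u|\Psi(\hat\beta,u)|\le2Cj^{-s/2}. \tag{8}$$

**Separation.** Let $b\in\mathcal B$ and $\Delta=b-b_0\ne0$. We claim that, for $J_0$ large,
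$$\max_u\Psi(b,u)\ge c\min\{1,T\|\Delta\|_2\}. \tag{9}$$

For polynomial weights, take $u=\Delta/(\Delta^\top\Sigma\Delta)^{1/2}$. Since $j$ is odd, the two factors in $\Psi$ have the same sign. Thus
$$\Psi(b,u)\ge a\,\mathbb E\big[|h(Z)|\min\{a,\kappa^{-1/2}\|\Delta\|_2|Z|\}\big].$$
A $\chi^2_{j+1}$ variable exceeds $j/2$ with probability at least $1/2$ once $j\ge15$. Also $j\ge cT^2$ in this case, so (9) follows.

For tail weights, take the $u$ given by (2). Then $m_\Delta:=\lambda u^\top\Sigma\Delta\ge cT\|\Delta\|_2$. On the support of $h$ we have $\Delta^\top x\ge m_\Delta+Y$, where $Y=\Delta^\top x^\perp$ is a centered Gaussian of variance $\varsigma^2\le\kappa\|\Delta\|_2^2$, independent of $Z$. Since $F$ is monotone and $\Lambda$-Lipschitz,
$$\begin{aligned}\Psi(b,u)&\ge\tfrac a2\min\{a,m_\Delta\}-\mathbb E\big[\min\{1,\Lambda|Y|\}1\{|Y|>m_\Delta\}\big]\\&\ge\tfrac a2\min\{a,m_\Delta\}-(\varsigma/m_\Delta)^2\min\{1,\Lambda m_\Delta\}.\end{aligned}$$
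As $(\varsigma/m_\Delta)^2\le C/J_0$, this proves (9).

For $J_0$ large, the last bound in (8) is smaller than the constant $c$ in (9). It follows that $\|\hat\beta-b_0\|_2\le Cj^{-s/2}/T$ with probability at least $1-1/N$. This proves the risk bound. ∎

### A.3 Hiding a Bounded Shift of the Quantile

In Sections A.3–A.5, $\Sigma=I_d$. Call a bounded function $\Gamma(x,y)$ *invisible* if $\mathbb E[\Gamma(x,y)\mid x_{S_m}]=0$ for every fixed $y\in\mathbb R$ and every $m$. Two conditional distribution functions of $y$ whose difference is invisible give each agent the same data distribution.

For $A\subseteq[d]$ of size $r$, let $v=\mathbf 1_A/(2\sqrt r)$ and $z=y-v^\top x$. Define
$$\|\Gamma\|_*=\sup_{x,y}\max_{0\le i\le s}\frac{|\partial_y^i\Gamma(x,y)|}{f_0(z)},\qquad\Gamma^\flat(x)=\Gamma(x,v^\top x).$$
By (6), $f_0(z)\ge f_0(0)e^{-\Lambda_0|z|}$.

**Lemma A.2.** *Let $\alpha(x)$ be bounded and measurable.*

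*(a) If no $S_m$ contains $A$, there is an invisible $\Gamma$ with $\Gamma^\flat=\alpha$ and $\|\Gamma\|_*\le C^r\|\alpha\|_\infty$.*

*(b) If $|A\setminus S_m|\ge\delta r>0$ for all $m$ and $\alpha$ does not depend on $x_A$, the bound improves to $C_\delta\,r^{s/2}\|\alpha\|_\infty$.*

*Proof.* Let $\mathbb E_i$ integrate out $x_i$, holding $y$ and the other coordinates fixed. Put
$$\chi(t)=\frac{1\{|t|\le1\}}{\mathbb P(|Z|\le1)}\le\frac32,\qquad R_ig=\chi(x_i)\,\mathbb E_ig,\qquad R_I=\prod_{i\in I}R_i .$$
Operators acting on different coordinates commute, and $\mathbb E_i(1-R_i)=0$. For $I\subseteq A$, we have $|v_I^\top x_I|\le\sqrt r/2$ on the support of $R_Ig$.

(a) Fix a smooth $K_1:\mathbb R\to[0,1]$ supported on $[-1,1]$, with $K_1(0)=1$. Let $h_0=3^{-r}/(4\sqrt r)$. For bounded $\tilde\alpha$, set
$$g=\tilde\alpha(x)K_1(z/h_0),\qquad\Gamma_{\tilde\alpha}=\prod_{i\in A}(1-R_i)\,g=\sum_{I\subseteq A}(-1)^{|I|}R_Ig .$$
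Every agent misses a coordinate of $A$, so $\Gamma_{\tilde\alpha}$ is invisible.

Let $x'$ be an independent copy of $x$. Then
$$|R_Ig(x,y)|\le\|\tilde\alpha\|_\infty\prod_{i\in I}\chi(x_i)\cdot\mathbb P_{x'}\big(|z+v_I^\top x_I-v_I^\top x_I'|\le h_0\big). \tag{10}$$
For $I\ne\emptyset$, the density of $v_I^\top x_I'$ is at most $\sqrt r$, so this probability is at most $2h_0\sqrt r$. Therefore
$$\|\Gamma_{\tilde\alpha}^\flat-\tilde\alpha\|_\infty\le3^r\cdot2h_0\sqrt r\,\|\tilde\alpha\|_\infty=\tfrac12\|\tilde\alpha\|_\infty .$$
A Neumann series gives $\tilde\alpha$ with $\Gamma_{\tilde\alpha}^\flat=\alpha$ and $\|\tilde\alpha\|_\infty\le2\|\alpha\|_\infty$.

The first $s$ derivatives in $y$ satisfy (10) with an extra factor $Ch_0^{-s}$. Where the product of the $\chi(x_i)$ is nonzero, Markov's inequality bounds the probability in (10) by
$$e^{-\Lambda_0|z|}\,e^{\Lambda_0(1+\sqrt r/2)}\,\mathbb Ee^{\Lambda_0|Z|/2}.$$
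Summing over $I$ gives $\|\Gamma_{\tilde\alpha}\|_*\le C^r\|\alpha\|_\infty$.

(b) Let $K_2(t)=e^{-t^2/2}\cos(\omega_0t)$ with $\omega_0\ge1$, and put $g=\alpha(x)K_2(z)$. Then $g^\flat=\alpha$ and $\|g\|_*\le C\omega_0^s\|\alpha\|_\infty$. Expand
$$g=\sum_{I\subseteq A}R_I\prod_{i\in A\setminus I}(1-R_i)\,g .$$
If $|I|<\delta r$, every agent misses a coordinate of $A\setminus I$, so that term is invisible. Let $g_1$ be the sum of the remaining terms. It is a signed sum of at most $3^r$ functions $R_Ig$ with $|I|\ge\delta r$.

For such an $I$, put $\varsigma^2=|I|/(4r)\in[\delta/4,1/4]$ and $t=z+v_I^\top x_I$. Since $\alpha$ does not depend on $x_A$, a Gaussian integral gives
$$R_Ig=\frac{\alpha(x)\prod_{i\in I}\chi(x_i)}{\sqrt{1+\varsigma^2}}\exp\Big(-\frac{t^2+\varsigma^2\omega_0^2}{2(1+\varsigma^2)}\Big)\cos\Big(\frac{\omega_0t}{1+\varsigma^2}\Big).$$
On its support $|t-z|\le\sqrt r/2$. Hence
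$$\|g_1\|_*\le C^r\omega_0^se^{-\delta\omega_0^2/10}\|\alpha\|_\infty .$$

By (a), there is an invisible $\Gamma_1$ with $\Gamma_1^\flat=g_1^\flat$ and $\|\Gamma_1\|_*\le C^r\|g_1\|_*$. Then $\Gamma=g-g_1+\Gamma_1$ is invisible, $\Gamma^\flat=\alpha$, and
$$\|\Gamma\|_*\le C\omega_0^s\big(1+C^re^{-\delta\omega_0^2/10}\big)\|\alpha\|_\infty .$$
Take $\omega_0^2$ to be a large multiple of $r/\delta$. ∎

### A.4 Hiding the Tails of a Linear Form

A change of slope shifts the quantile by an unbounded function of $x$, so Lemma A.2 does not apply to it directly. We show that, for a suitable $w$, the agents cannot distinguish the powers of $w^\top x$ from bounded functions on the scale $T$.

**Lemma A.3.** *Let $\sigma$ be uniform on a finite cube $\{\pm1\}^\nu$, and let $W=\sum_la_l\sigma_l$ with $\sum_la_l^2\le V$. Let $g$ be a linear combination of the monomials $\prod_{l\in I}\sigma_l$, where $I$ belongs to a family $\mathcal K$. Suppose that one of the following holds.*

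*(a) All sets in $\mathcal K$ have size at most $q$, where $q\ge1$.*

*(b) We have $V\ge1$ and $2\max_l|a_l|\sqrt{\log(2|\mathcal K|)}\le\zeta\le1/2$, and $q=1+\log|\mathcal K|/\log(1/\zeta)$.*

*Then, with an absolute constant $C$,*
$$|\mathbb E[ge^{\mathrm i\theta W}]|\le Ce^{CqV|\theta|^2}\,\mathbb E|g|\qquad\text{for all }\theta\in\mathbb C .$$

*Proof.* We may assume that $W\not\equiv0$, that $g$ is real and that $\mathbb E|g|=1$. The entire function $\phi(\theta)=\mathbb E[ge^{\mathrm i\theta W}]$ is bounded by one on the real line. We first prove
$$\log|\phi(\theta)|\le C'(q+V|\theta|^2). \tag{11}$$

In case (a), Bonami's inequality states that $\|g\|_4\le3^{q/2}\|g\|_2$ (O'Donnell, 2014, Chapter 9). With Hölder's inequality it gives $\|g\|_2\le3^q$. By Cauchy–Schwarz, $|\phi(\theta)|\le3^qe^{V|\theta|^2}$.

In case (b), the coefficients of $g$ satisfy $|\hat g(I)|\le1$, so $|\phi(\theta)|\le|\mathcal K|e^{V|\theta|^2/2}$. This proves (11) when $\varrho=|\theta|$ satisfies $\varrho^2\ge\log(2|\mathcal K|)$. Otherwise $\varrho\le\zeta\varrho_0$, where $\varrho_0=1/(2\max_l|a_l|)$. For complex $|t|\le\varrho_0$,
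$$\phi(t)=P(t)\prod_l\cos(ta_l),\qquad P(t)=\sum_{I\in\mathcal K}\hat g(I)\prod_{l\in I}\mathrm i\tan(ta_l),\qquad|P(t)|\le|\mathcal K| .$$

Let $P_\ell$ be the Taylor polynomial of $P$ of degree $\ell=\lceil q-1\rceil$. By Cauchy's estimates,
$$|P(t)-P_\ell(t)|\le|\mathcal K|\zeta^{\ell+1}/(1-\zeta)\le1\qquad(|t|\le\varrho).$$
Since $\cos t\ge e^{-t^2}$ on $[-1/2,1/2]$, we have $|P|\le e^{V\varrho^2}$ on $[-\varrho,\varrho]$. Thus $|P_\ell|\le2e^{V\varrho^2}$ there.

By Bernstein's growth inequality, the maximum of a polynomial of degree $\ell$ on a disc is at most $(1+\sqrt2)^\ell$ times its maximum on a diameter. Hence $|\phi(\theta)|\le e^{V\varrho^2/2}(1+2\cdot3^\ell e^{V\varrho^2})$, which proves (11).

Finally, put $\varrho_1=\sqrt{q/V}$. For $|\theta|\ge\varrho_1$, (11) gives $\log|\phi(\theta)|\le2C'V|\theta|^2$, which suffices. On the upper half-disc of radius $\varrho_1$, the subharmonic function $\log|\phi|$ is at most zero on the diameter and at most $2C'q$ on the arc. The harmonic measure of the arc at $\theta$ is
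$$\frac2\pi\arg\frac{\varrho_1+\theta}{\varrho_1-\theta}\le\frac{4|\theta|}{\pi\varrho_1}.$$
So $\log|\phi(\theta)|\le C\sqrt{qV}|\theta|\le C(1+qV|\theta|^2)$. The lower half-disc is treated in the same way. ∎

**Lemma A.4.** *For every allocation, there exist a set $B$ with $1\le|B|\le d/2$, a unit vector $w$ supported on $B$, a bounded event $E$ in the space of $x_B$, and measurable functions $W_\ell(x_B)$, $\ell\ge1$, such that $\mathbb P(E^c)\le1/(4N)$ and*
$$|W_\ell|\le(CT)^\ell\sqrt{\ell!},\qquad\mathbb E\big[W_\ell-(w^\top x)^\ell1_E\mid x_{S_m\cap B}\big]=0\quad\text{for all }\ell,m .$$
*If $p\ge p_0$, an absolute constant in $(0,1/4]$, then $|B|=1$.*

*Proof.* When $p$ is bounded below, $\log N\le CT^2$. We can then take
$$B=\{1\},\quad w=e_1,\quad E=\{x_1^2\le2\log(4N)\},\quad W_\ell=x_1^\ell1_E. \tag{12}$$
So suppose $p<p_0$. Put $q_0=\min\{k,\log(eM)\}$, which satisfies $J\le q_0\le J\log(e/p)$. All constants in the rest of this proof are absolute.

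**Choice of $B$.** We find $B$ of size $\nu\le d/2$ with $p\nu\ge q_0/3$ and $\max_m|S_m\cap B|\le Cq_0$.

If $k\le4\log(eM)$, any set of size $\lfloor d/2\rfloor$ works. Otherwise, draw $B$ uniformly among sets of size $\nu=\lceil q_0/p\rceil\le d/4+1\le d/2$. For $q=\lceil e^2p\nu\rceil$,
$$\mathbb P(|S_m\cap B|\ge q)\le\binom\nu qp^q\le e^{-q}<1/M,$$
so a suitable $B$ exists.

Let $\mathcal K$ consist of all subsets of the sets $S_m\cap B$. Then
$$\log|\mathcal K|\le\min\{\log M+Cq_0,\ k\log(e/p)\}\le CJ\log(e/p). \tag{13}$$
Set $w=\mathbf 1_B/\sqrt\nu$.

**Choice of $E$.** For $L\ge0$, we have $\mathbb E\exp(Z^21\{|Z|>L\}/4)\le1+\sqrt2e^{-L^2/4}$. By Markov's inequality,
$$\frac1\nu\sum_{l\in B}x_l^21\{|x_l|>L\}\le V(L):=6e^{-L^2/4}+\frac{4\log(8N)}\nu$$
holds with probability at least $1-1/(8N)$. Let $E$ be the event that it holds for both $L=0$ and $L=L_0:=p^{-1/4}$.

**A moment inequality.** Condition on magnitudes $(|x_l|)_{l\in B}$ for which $E$ occurs. Then $W=w^\top x=\sum_la_l\sigma_l$, where $a_l=|x_l|/\sqrt\nu$ and the signs are uniform. Call $l$ *large* if $|x_l|>L_0$ and *small* otherwise. Let $g$ be a combination of monomials indexed by $\mathcal K$.

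First freeze the large signs. By (13), the small coordinates satisfy
$$2\max_{l\text{ small}}a_l\sqrt{\log(2|\mathcal K|)}\le Cp^{1/4}\sqrt{\log(e/p)}\le p^{1/8}\le1/2$$
when $p_0$ is small enough. Since $\mathcal K$ is closed under taking subsets, Lemma A.3(b) applies to the average over the small signs, with $\zeta=p^{1/8}$, $V=V(0)$ and $q\le CJ$.

That average is a polynomial of degree at most $Cq_0$ in the large signs. Lemma A.3(a) applies to it with $V=V(L_0)$. Moreover,
$$JV(0)+q_0V(L_0)\le C\big(J+J\log(e/p)\,e^{-1/(4\sqrt p)}+p\log N\big)\le CT^2 .$$
The two applications together give $|\mathbb E_\sigma[ge^{\mathrm i\theta W}]|\le Ce^{CT^2|\theta|^2}\mathbb E_\sigma|g|$. Cauchy's estimate on the circle $|\theta|=\sqrt\ell/T$ yields
$$|\mathbb E_\sigma[gW^\ell]|\le(CT)^\ell\sqrt{\ell!}\;\mathbb E_\sigma|g| .$$

**Duality.** By the Hahn–Banach theorem, there is a real function $W_\ell$ of the signs, bounded by $(CT)^\ell\sqrt{\ell!}$, with $\mathbb E_\sigma[gW_\ell]=\mathbb E_\sigma[gW^\ell]$ for all such $g$. Choose the one of least $L^2$ norm. It is measurable in the magnitudes, being the pointwise limit of the continuous minimizers obtained by penalizing the equality constraints. Set $W_\ell=0$ outside $E$.

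Given the magnitudes, every function of $x_{S_m\cap B}$ is an admissible $g$. This proves the conditional mean identity. ∎

### A.5 Proofs of Theorem 4.4(ii) and Corollary 4.6

**Choice of $A$.** Put $\rho_1=(1+\rho)/2$ and $\delta=(1-\rho_1)/2$. Choose $d_0$ so that $\rho d/(d-1)\le\rho_1$ for all $d\ge d_0$.

Suppose first that $d\ge d_0$, and take $B,w,E,W_\ell$ from Lemma A.4. Then $p':=k/(d-|B|)\le\min\{2p,\rho_1\}$. We claim that some $A\subseteq[d]\setminus B$ of size $r\le CJ$ satisfies $|A\setminus S_m|\ge\delta r$ for all $m$.

Any set of size $r_1=\lceil k/(1-\delta)\rceil\le d-|B|$ has the latter property. For a uniformly random subset of size $r\le r_1$, Hoeffding's (1963) bound for sampling without replacement gives
$$\mathbb P\big(|A\cap S_m|\ge(1-\delta)r\big)\le e^{-r\,\mathrm{KL}(1-\delta\,\|\,p')}\le e^{-cr\log(e/p)} .$$
Here KL is the Bernoulli divergence. The last step holds because $\mathrm{KL}(1-\delta\,\|\,p')/\log(e/p')$ is continuous and positive on $(0,\rho_1]$, with a positive limit at zero. By a union bound, the claim holds with
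$$r=\min\{r_1,\ \lceil C\log(eM)/\log(e/p)\rceil\}.$$

If $d<d_0$, then $p\ge1/d_0$. In this case take $A=[d]$ and use (12).

**The two models.** Let $v$ and $z$ be as in Section A.3, and put $\varepsilon=c\eta\varepsilon_\star\le1/2$. Let $P_1$ be the model with $\beta=v+\varepsilon w$ and $\xi\sim F_0$ independent of $x$.

Let $P_1'$ be the law under which $y$ has conditional distribution function
$$F_0(z-\varepsilon w^\top x\,1_E)=F_0(z)+\sum_{\ell\ge1}\frac{(-\varepsilon)^\ell}{\ell!}(w^\top x)^\ell1_E\,F_0^{(\ell)}(z). \tag{14}$$
The series converges uniformly, by (6) and the boundedness of $E$. The laws $P_1$ and $P_1'$ agree on $E$, so their total variation distance is at most $1/(4N)$.

Define
$$D(x,y)=\sum_{\ell\ge1}\frac{(-\varepsilon)^\ell}{\ell!}W_\ell(x_B)\,F_0^{(\ell)}(z).$$
By (6) and the bound on $W_\ell$, we have $\|D\|_*\le C\sum_{\ell\ge1}\ell^s(C\varepsilon T)^\ell\le C\varepsilon T$ when $c$ is small.

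The difference between $F_0(z)+D$ and (14) is invisible. For $d<d_0$, it is zero. For $d\ge d_0$, the variable $z$ does not depend on $x_B$, so integrating over $x_{B\setminus S_m}$ annihilates every term.

The function $D^\flat$ depends only on $x_B$ and is bounded by $C\varepsilon T$. Apply Lemma A.2(b) if $d\ge d_0$, and Lemma A.2(a) otherwise. We obtain an invisible $\Gamma$ with
$$\Gamma^\flat=D^\flat,\qquad\|\Gamma\|_*\le CJ^{s/2}\varepsilon T .$$
For $c$ small, $\|D-\Gamma\|_*\le\eta$.

Now consider
$$F_0(z)+D(x,y)-\Gamma(x,y).$$
Its derivative in $y$ is at least $f_0(z)/2$. Its limits at $-\infty$ and $+\infty$ are $0$ and $1$, because $f_0$ vanishes at infinity. It equals $\tau$ at $y=v^\top x$, for every $x$. It is therefore the conditional distribution function of a model $P_0\in\mathcal P_\eta(I_d)$ with $\beta=v$.

**Testing.** Each agent has the same data distribution under $P_0$ as under $P_1'$. So the laws of all $N$ observations under $P_0$ and $P_1$ are at total variation distance at most $1/4$. By the triangle inequality, every estimator satisfies
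$$\mathbb E_{P_0}\|\tilde\beta-v\|_2+\mathbb E_{P_1}\|\tilde\beta-v-\varepsilon w\|_2\ge3\varepsilon/4 .$$
This proves Theorem 4.4(ii).

Under $P_1$, a confidence set with coverage $0.9$ contains both $v$ and $v+\varepsilon w$ with probability at least $1-0.1-0.1-0.25>1/2$. This proves the first claim of Corollary 4.6. ∎

### A.6 Proof of Theorem 4.5

**Upper bound.** Use singleton groups, assign each feature to one agent that observes it, and take $\lambda^2=(\log n)/4$. Each feature contributes two directions, so its agent sends two quantiles. Lemma A.1 bounds the risk by $C\sqrt{d/\log n}+20de^{-c\sqrt n}$.

**Lower bound.** Choose $\kappa$ so that Assumption 4.1 holds. Write $x=x^\circ+\kappa^{-1/2}\tilde x$, where $x^\circ\sim\mathcal N(0,\Sigma-\kappa^{-1}I_d)$ and $\tilde x\sim\mathcal N(0,I_d)$ are independent.

Take $A=[d]$. The proof of Lemma A.2(a) applies for each fixed $x^\circ$, with $R_i$ acting on $\tilde x_i$ and with $h_0$ divided by $\sqrt\kappa$. Its constants do not depend on $x^\circ$. The resulting function has mean zero given $(x^\circ,\tilde x_{S_m})$, and hence given $x_{S_m}$.

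Let $w=e_1$, $E=\{x_1^2\le2\kappa\log(4N)\}$ and $\varepsilon=c\eta/\sqrt{\log N}$. Put
$$D=F_0(z-\varepsilon x_11_E)-F_0(z).$$
Then $\|D\|_*\le C\varepsilon\sqrt{\log N}$. For $c$ small, depending on $d$, the lemma gives an invisible $\Gamma$ with $\Gamma^\flat=D^\flat$ and $\|D-\Gamma\|_*\le\eta$.

Draw $y$ given $(x^\circ,\tilde x)$ from $F_0(z)+D-\Gamma$. Averaging conditionally on $x$ preserves the quantile restriction and the derivative bounds. So the law of $(x,y)$ belongs to $\mathcal P_\eta(\Sigma)$, with $\beta=v$. The testing argument of Section A.5 now gives the lower bound and the second claim of Corollary 4.6. ∎

**Bounded features.** If $x$ is uniform on $[-1,1]^d$, the proof of Lemma A.2(a) holds with $\chi=1$. Indeed, $v_I^\top x_I'$ is bounded by $\sqrt r/2$ and still has density at most $\sqrt r$. Take $A=[d]$ and $D=F_0(z-\varepsilon x_1)-F_0(z)$ with a small fixed $\varepsilon>0$. No truncation is needed. The resulting models have coefficients $v$ and $v+\varepsilon e_1$ and give every agent exactly the same distribution, as claimed in Section 5.
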